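# Ballast: Non-Interactive Randomized Checking of Resolution, BCF-Style and Gen/Kill Certificates in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-carrying BPF keeps certificates short by omitting what the kernel can recompute, such as conclusions and normal forms. Recomputation can take quadratic time. The verified checker Keel guarantees linear time by rejecting whatever exceeds a budget, valid or not. We show that completeness costs only polylogarithmic factors if the producer attaches a static hint and the checker may wrongly accept with probability $2^{-\lambda}$. Our checker, Ballast, needs no interaction and no unproved assumption, and its time bounds include reading the hint.

First, a resolution refutation of $\varphi$ with $\ell$ steps has a certificate checkable in time $\tilde O(|\varphi|+\ell)$, whatever its width and depth. Second, nearly linear time suffices for every calculus made of local rules and Keel's two kinds of normalization, on shared terms of bounded arity and bit width. Third, it suffices for certifying that facts are absent in a gen/kill dataflow analysis on an arbitrary flow graph. All three results follow from one theorem about straight-line programs over sets. The third also uses a structural theorem: the least solution of any gen/kill system of size $N$ is computed by such a program with $O(N\log N)$ instructions.

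## 1 Introduction

**Certificates without conclusions.** Proof-carrying code lets an untrusted producer justify a kernel extension with a proof [4]. In BCF [2] and Proof-Carrying BPF [3], the proof is an SMT refutation. A step names a rule, its premises and its parameters, and the checker works out the rest. Certificates are therefore small, but their size does not measure the cost of checking them. A certificate of $N$ words can refer to $\Theta(N)$ normal forms with $\Theta(N)$ entries each.

**Linear time by rejection.** Cai, Chang and Nagarakatte prove that their checker Keel is sound and runs in linear time [1]. The time bound comes from a counter that stops the run when it reaches zero. Keel also limits the depth of term walks and the size of normal forms. Its benchmarks stay within these limits, but a valid proof in general need not. This leaves a basic question. *Can a checker accept every valid certificate at a cost close to the certificate's size?*

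**The same question elsewhere.** A resolution step is described by two premises and a pivot, yet executing it takes time proportional to the width of the clauses. A bytecode instruction touches a few variables, yet conventional annotations describe all variables at each join point [5]. In both cases a linear description stands for a quadratic table.

**Our results.** We answer the question positively, up to polylogarithmic factors, for checkers that receive a hint and toss coins. The hint is written once, before any coin is tossed, so it can be stored in an object file. Below, $\tilde O$ hides factors polynomial in the logarithm of the input size and in $\lambda$.

1. Inclusions between the sets computed by $N$ unions, single-element insertions and single-element deletions can be certified in time $\tilde O(N)$. The hint takes about as long to produce as the sets themselves (Theorem 4.2).
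2. An $\ell$-step resolution or extended resolution refutation of $\varphi$ can be certified in time $\tilde O(|\varphi|+\ell)$ (Theorem 5.1).
3. Every valid certificate of size $N$ in a BCF-style calculus can be certified in time $\tilde O(N)$ (Theorem 5.3). Definition 5.2 gives this model of Keel's rules.
4. The absence of given facts from the least solution of a gen/kill system of size $N$ can be certified in time $\tilde O(N)$, on any directed graph (Theorem 6.2).

We know of no earlier nearly linear bound for these tasks with static certificates and unconditional soundness. The closest work is Williams's protocol for batch evaluation [7]. It requires low algebraic degree, and the degree of the usual arithmetization of a proof can be exponential in its depth.

**Scope.** The results are worst-case bounds with conventional proofs. Ballast has not been implemented or verified in Lean, and we do not claim that it is faster than Keel on existing certificates.

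## 2 Background and Motivation

**BCF certificates.** A certificate has a pool of terms with shared subterms, followed by a list of steps. One step assumes the refinement condition $\varphi$, and the last derives $\bot$. Most rules look at a bounded part of the pool. Two kinds of rule do not.

- The rule `aci_norm` compares two terms after flattening an associative operator. It ignores order if the operator is commutative, and repetition if it is also idempotent.
- The rule `poly_norm` compares two terms as affine forms modulo $2^w$.

Each such step has constant size and can depend on the entire pool.

**Why ordinary fingerprints fail.** Affine forms are easy to compare with coins: evaluate every pool term once at a random point. Sets are harder. The sum of two additive fingerprints counts common elements twice, so it describes a multiset. The multiplicity of an element counts paths in the term graph and can have $\Theta(N)$ bits.

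Reducing multiplicities modulo a fixed prime $p$ is unsafe. Starting from $\{x\}$, a forger can double and add to reach multiplicity $p$ with $O(\log p)$ unions. The element $x$ then appears to be absent. If sets stand for clauses, the forger has derived the empty clause from $x$.

An interactive checker can announce a random $p$ after it has seen the proof, and then ask for help with the arithmetic modulo $p$. A static hint cannot depend on such a choice. This is the obstacle that we remove.

## 3 High-level Overview of Ballast

**Threat model.** The adversary has unlimited computing power and chooses both the certificate and the hint. The checker copies them and then draws fresh coins. We measure sizes in words of $O(\log N)$ bits and time on a word RAM.

**Ballast's guarantees.** We say that a property has a *hinted checker* if a randomized algorithm meets three conditions on inputs of size $N$, for every $\lambda\ge1$.

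1. **Completeness.** If the input has the property, some hint is accepted with probability one.
2. **Soundness.** Otherwise, every hint is accepted with probability at most $2^{-\lambda}$.
3. **Cost.** The hint has length $\tilde O(N)$, and every run takes $\tilde O(N)$ time and memory.

This is a Merlin–Arthur proof system with a nearly linear verifier. An adversary who submits $q$ invalid inputs succeeds with probability at most $q2^{-\lambda}$.

**Letting the producer choose the arithmetic.** We represent the membership of an element in a set by a short vector, which is nonzero modulo two for members. Each union becomes a linear map chosen by the producer. An honest producer can avoid all cancellation. The entire quadratic table of vectors is then described by a linear computation of nearly linear size.

**Auditing that choice.** A dishonest producer can still arrange cancellations. Each one, however, is a local error: an element belongs to an operand of a union and not to its result. We count these errors exactly with a polynomial whose degree in the table entries is $O(\log^2N)$. The deep part of the computation is linear and adds no degree. One identity test then checks that all the counts are zero.

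**Removing loops.** A dataflow system defines its sets recursively. In each strongly connected region, we find a balanced separator whose vertices carry almost the same set of facts. Their total disagreement is bounded in terms of the number of kills in the region. Listing the disagreements breaks the cycles through the separator, and we recurse.

## 4 A Non-Interactive Checker for Set Programs

**Definition 4.1 (Set program).** A *set program* over $U=\{0,\dots,u-1\}$ defines sets $S_1,\dots,S_n$ by instructions
$$S_i:=\emptyset,\qquad S_i:=S_a\cup S_b,\qquad S_i:=S_a\cup\{x_i\},\qquad S_i:=S_a\setminus\{x_i\},$$
where $a,b<i$ and $x_i\in U$. It also contains assertions $S_a\subseteq S_b$, and it is *correct* if they all hold. Its *size* $N$ is $u$ plus the number of instructions and assertions. Its *volume* is
$$W=N+\sum_i|S_i|+\sum_{\text{assertions }S_a\subseteq S_b}\bigl(|S_a|+|S_b|\bigr).$$

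Executing the program with sorted lists takes time $O(W)$, and $W$ can be $\Theta(N^2)$. Equality, emptiness, membership and non-membership can each be asserted at constant cost. For example, $x\notin S$ says that $S\subseteq S\setminus\{x\}$.

**Theorem 4.2 (Set programs).** *Correctness of set programs has a hinted checker. It performs $O(N\log^2N+\lambda)$ operations in a ring whose elements have $O(\log N\cdot(\log N+\lambda))$ bits, and it tosses $O(\log N+\lambda)$ coins. For a correct program, a hint can be computed in expected time $\tilde O(W)$.*

Adding unused elements, we assume that $u\ge2$ is a power of two. Put $k=\lceil\log_2(2N)\rceil$, and write $\mathbb Z_{2^k}$ for the integers modulo $2^k$.

### 4.1 A Linear Description of All the Sets

**Definition 4.3 (Labelling).** A *labelling* gives each union a matrix $M_i\in\{0,1\}^{k\times k}$, and each insertion or deletion a vector $d_i\in\mathbb Z_{2^k}^k$. For each $x\in U$ it determines vectors in $\mathbb Z_{2^k}^k$:
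$$
y_i(x)=\begin{cases}
0&\text{for }S_i:=\emptyset,\\
y_a(x)+M_i\,y_b(x)&\text{for a union},\\
y_a(x)+[x=x_i]\,d_i&\text{for an insertion or deletion}.
\end{cases}
$$
The *claimed sets* are $\hat S_i=\{x: y_i(x)\not\equiv0\pmod2\}$.

Here $[\cdot]$ is 1 for a true statement and 0 for a false one.

**Local errors.** Every union, insertion, deletion and assertion is a *constraint*. Fix $x\in U$, and write $s_j=[x\in\hat S_j]$ and $e=[x=x_i]$.

| Constraint | Violated at $x$ when |
|---|---|
| $S_i:=S_a\cup S_b$ | $s_i\ne(s_a\vee s_b)$ |
| $S_i:=S_a\cup\{x_i\}$ | $s_i\ne(s_a\vee e)$ |
| $S_i:=S_a\setminus\{x_i\}$ | $s_i\ne(s_a\wedge\neg e)$ |
| $S_a\subseteq S_b$ | $s_a\wedge\neg s_b$ |

Let $\mathrm{err}(x)$ be the number of constraints violated at $x$. Then $0\le\mathrm{err}(x)\le N<2^k$.

**Lemma 4.4 (No errors imply correctness).** *If some labelling has $\mathrm{err}(x)=0$ for all $x$, then the program is correct.*

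*Proof.* An instruction $S_i:=\emptyset$ has $\hat S_i=\emptyset$ by definition. The first three rows of the table give $\hat S_i=S_i$ for the other instructions, by induction on $i$. The last row gives the assertions. ∎

**Lemma 4.5 (An honest labelling).** *In expected time $\tilde O(W)$ one can find a labelling in which $y_i(x)=0$ for $x\notin S_i$ and $y_i(x)\not\equiv0\pmod2$ for $x\in S_i$. If the program is correct, this labelling has no errors.*

*Proof.* Process the instructions in order, storing $y_i(x)$ only for $x\in S_i$. For an insertion take $d_i=(1,0,\dots,0)-y_a(x_i)$. For a deletion take $d_i=-y_a(x_i)$.

For a union, choose $M_i$ uniformly at random. If $x\notin S_b$, then $y_i(x)=y_a(x)$, which has the required property. If $x\in S_b$, then $M_iy_b(x)\bmod2$ is uniform in $\mathbb F_2^k$, so $y_i(x)\equiv0\pmod 2$ with probability $2^{-k}$. Some element fails with probability at most $u2^{-k}\le1/2$, and in that case we draw $M_i$ again. Each attempt takes time $\tilde O(1+|S_i|)$.

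The resulting labelling has $\hat S_i=S_i$ for all $i$, which gives the last claim. ∎

### 4.2 Counting the Errors with One Polynomial

**The ring.** Put $\Delta=6k^2u$. Let $m$ be the least number of the form $2\cdot3^j$ with $2^m\ge2^\lambda\Delta$. The polynomial $z^m+z^{m/2}+1$ is irreducible over $\mathbb F_2$ for every such $m$ [16, Theorem 1.1.28]. We work in the Galois ring
$$\mathcal G=\mathbb Z_{2^k}[z]\big/(z^m+z^{m/2}+1).$$
It contains $\mathbb Z_{2^k}$, and $\mathcal G/2\mathcal G$ is the field with $2^m$ elements. Since 2 is nilpotent, every element outside $2\mathcal G$ is a unit. Let $\Omega$ consist of the $2^m$ elements whose coefficients are all 0 or 1. The difference of two distinct elements of $\Omega$ is a unit.

**Lemma 4.6 (Roots).** *If $F\in\mathcal G[Y]$ vanishes at distinct $\alpha_1,\dots,\alpha_r\in\Omega$, then $\prod_j(Y-\alpha_j)$ divides $F$. In particular, a nonzero $F$ has at most $\deg F$ roots in $\Omega$.*

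*Proof.* Division by the monic polynomial $Y-\alpha_1$ gives $F=(Y-\alpha_1)F_1$. For $j>1$ the element $\alpha_j-\alpha_1$ is a unit, so $F_1(\alpha_j)=0$. Continue by induction. A nonzero multiple of a monic polynomial of degree $r$ has degree at least $r$. ∎

**Interpolating the table.** For $x\in U$, let $\omega_x\in\Omega$ have the binary digits of $x$ as its coefficients. Define
$$Z(Y)=\prod_{x\in U}(Y-\omega_x),\qquad \gamma=\Bigl(\prod_{x\ne0}\omega_x\Bigr)^{2^m-2},\qquad L_x(Y)=\gamma\prod_{x'\ne x}(Y-\omega_{x'}).$$
Because $u$ is a power of two, the residues of the $\omega_x$ modulo two form an additive group. Hence $\prod_{x'\ne x}(\omega_x-\omega_{x'})\equiv\prod_{x'\ne0}\omega_{x'}$, and $\gamma$ is the inverse of this product modulo two. It follows that
$$L_x(\omega_{x'})\equiv[x=x']\pmod{2\mathcal G}.\tag{1}$$

Given a labelling, define vectors $p_i\in\mathcal G[Y]^k$ by
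$$p_i=0,\qquad p_i=p_a+M_ip_b,\qquad p_i=p_a+L_{x_i}d_i\tag{2}$$
in the three cases of Definition 4.3. Induction on $i$ gives
$$p_i=\sum_{x\in U}y_i(x)L_x.\tag{3}$$
Every coordinate of $p_i$ thus has degree less than $u$, whatever the depth of the program.

**From residues to exact bits.** We use two integer polynomials:
$$\nu(g_1,\dots,g_k)=1-\prod_{j=1}^k(1-g_j),\qquad \mathrm{amp}(g)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}g^j(1-g)^{2k-1-j}.$$
The first computes the disjunction of $k$ bits. The second is a modulus-amplifying polynomial in the sense of Toda and of Beigel and Tarui [10]. It is divisible by $g^k$, and the binomial theorem shows that $1-\mathrm{amp}(g)$ is divisible by $(1-g)^k$. Since $2^k=0$ in $\mathcal G$, for $g\in\mathcal G$ and $b\in\{0,1\}$ we have
$$g\equiv b\pmod{2\mathcal G}\quad\Longrightarrow\quad\mathrm{amp}(g)=b.\tag{4}$$

For a constraint $c$, let $\beta_c$ be the multilinear integer polynomial that agrees on Boolean inputs with its violation condition. It has at most three arguments. Substitute $\nu(p_j)$ for each $s_j$ and $L_{x_i}$ for $e$, and call the result $B_c(Y)$. The *error polynomial* is
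$$Q(Y)=\sum_c\mathrm{amp}\bigl(B_c(Y)\bigr).\tag{5}$$

**Lemma 4.7 (Error polynomial).** *For every labelling, $\deg Q<\Delta$, and $Q(\omega_x)=0$ if and only if $\mathrm{err}(x)=0$.*

*Proof.* Each argument of $\beta_c$ has degree at most $k(u-1)$. Therefore $\deg Q\le3k(u-1)(2k-1)<\Delta$.

By (1) and (3), $p_j(\omega_x)\equiv y_j(x)$ modulo $2\mathcal G$. Each coordinate of $y_j(x)$ is congruent to 0 or 1, so $\nu(p_j(\omega_x))\equiv[x\in\hat S_j]$. Using (1) again, $B_c(\omega_x)$ is congruent to 1 if $c$ is violated at $x$, and to 0 otherwise. By (4), $Q(\omega_x)$ is the image of the integer $\mathrm{err}(x)$ in $\mathbb Z_{2^k}$. This integer lies in $[0,2^k)$, which proves the claim. ∎

Amplification is essential here. In characteristic two, a forger could hide one error behind another.

### 4.3 The Checker and Its Hint

The hint is a labelling together with a polynomial $h\in\mathcal G[Y]$ of degree less than $\Delta-u$. The checker rejects a hint of any other shape. It then proceeds as follows.

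> 1. Draw $\rho$ uniformly from $\Omega$.
> 2. Compute $Z(\rho)$ and all $L_x(\rho)$, using prefix and suffix products.
> 3. Compute all $p_i(\rho)$ by the recurrence (2).
> 4. Compute $Q(\rho)$ by (5).
> 5. Accept if and only if $Q(\rho)=h(\rho)Z(\rho)$.

**Lemma 4.8 (Computing the error polynomial).** *For the labelling of Lemma 4.5, $Q$ can be computed in time $\tilde O(W)$.*

*Proof.* Over any commutative ring, polynomials of degree $d$ can be multiplied, and divided by monic polynomials, with $O(d\log d\log\log d)$ ring operations [17; 18, §9.1]. Consequently, fractions with monic denominators can be added in time nearly linear in their total size. Add them in a balanced tree, without cancelling factors.

For a constraint $c$, let $U_c$ be the union of the sets that it mentions, together with its element $x_i$ if it has one. For an instruction defining $S_i$ we have $|U_c|\le|S_i|+1$. Hence $\sum_c(1+|U_c|)=O(W)$. Put $Z_c=\prod_{x\in U_c}(Y-\omega_x)$.

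The summand $\mathrm{amp}(B_c)$ is computed with $O(k)$ arithmetic operations from $O(k)$ input polynomials. These are the coordinates of the relevant $p_j$, and possibly $L_{x_i}$. By (3) and Lemma 4.5, each input is a linear combination of the $L_x$ with $x\in U_c$. It therefore has the form $(Z/Z_c)\,g$, where $g/Z_c$ is a sum of $|U_c|$ known fractions with denominators $Y-\omega_x$. Compute each numerator $g$.

Now evaluate the summand on the inputs $\xi g$, where $\xi$ is a new variable. In time $\tilde O(1+|U_c|)$ this gives $\sum_{j<6k^2}\xi^jF_{c,j}(Y)$, with $\deg F_{c,j}\le j|U_c|$. Substituting $\xi=Z/Z_c$ yields
$$Q=\sum_{j<6k^2}Z^j\sum_c\frac{F_{c,j}}{Z_c^{\,j}}.$$
For each $j$, the inner fractions have total size $O((j+1)W)$. Add them, multiply the numerator by $Z^j$, and divide by the monic denominator. The division is exact because every $Z_c$ divides $Z$. There are $O(\log^2N)$ values of $j$, so the total time is $\tilde O(W)$. ∎

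*Proof of Theorem 4.2.*

*Completeness.* For a correct program, take the labelling of Lemma 4.5. By Lemma 4.7, $Q$ vanishes at every $\omega_x$. By Lemma 4.6, $Z$ divides $Q$. The hint $h=Q/Z$ has the required degree and is accepted for every $\rho$. Lemmas 4.5 and 4.8 and one more division compute it in expected time $\tilde O(W)$.

*Soundness.* Let the program be incorrect, and fix any hint. By Lemma 4.4, $\mathrm{err}(x)\ne0$ for some $x$. Then $Q(\omega_x)\ne0$ while $Z(\omega_x)=0$, so $Q-hZ$ is a nonzero polynomial. Its degree is less than $\Delta$. By Lemma 4.6, the checker accepts with probability less than $\Delta/2^m\le2^{-\lambda}$.

*Cost.* Step 2 takes $O(u+m)$ ring operations. Step 3 takes $O(k^2)$ per instruction, and step 4 takes $O(k)$ per constraint. Evaluating $h$ takes $O(k^2u)$. Ring elements have $km$ bits, and $\rho$ takes $m=O(\log N+\lambda)$ coins. The labelling has $O(Nk^2)$ bits, and $h$ has fewer than $\Delta$ coefficients. ∎

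## 5 Complete Checking of Proof Certificates

### 5.1 Resolution of Any Width and Depth

We regard clauses as sets of literals. The size $|\varphi|$ of a CNF counts its clauses and literal occurrences. A *resolution step* names two earlier clauses $C,D$ and a literal $x$, and derives
$$(C\setminus\{x\})\cup(D\setminus\{\neg x\}).\tag{6}$$
An *extension step* adds the three clauses that define a fresh variable as the conjunction of two earlier literals.

We also consider *LRUP* proofs, which are LRAT proofs [6] without RAT steps. Such a proof writes out each lemma $C$ and names earlier clauses $D_1,\dots,D_r$ that justify it by unit propagation. This means that there are literals $x_1,\dots,x_{r-1}$ with
$$D_i\setminus\{x_i\}\subseteq C\cup\{\neg x_1,\dots,\neg x_{i-1}\}\quad(i<r),\qquad D_r\subseteq C\cup\{\neg x_1,\dots,\neg x_{r-1}\}.\tag{7}$$

**Theorem 5.1 (Resolution).** *There is a randomized checker that accepts a satisfiable CNF with probability at most $2^{-\lambda}$, whatever the certificate, and has the following properties.*

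1. *If $\varphi$ has a refutation with $\ell$ resolution and extension steps, then some certificate is accepted with probability one in time $\tilde O(|\varphi|+\ell)$. It can be produced in expected time nearly linear in the size of $\varphi$ and of the refutation with all its clauses written out.*
2. *If $\varphi$ has an LRUP refutation of $\ell$ words, then some certificate is accepted with probability one in time $\tilde O(|\varphi|+\ell)$.*

*Proof.* For (1), the certificate lists the steps without their resolvents. The checker verifies that premises are earlier clauses and that extension variables are fresh. It then builds a set program over the literals. Each input or extension clause is a balanced union of singletons. Each step (6) is two deletions and a union. One assertion says that the last clause is empty. The program has size $O(|\varphi|+\ell)$, and the rest of the certificate is its hint from Theorem 4.2.

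A refutation gives a correct program. Each premise has at most one literal more than its resolvent, so the volume is within a logarithmic factor of the written-out size. For soundness, note that (6) is a consequence of $C$ and $D$ for every literal $x$, and that extension preserves satisfiability. If $\varphi$ is satisfiable, the last clause is therefore nonempty and the program is incorrect.

For (2), the certificate also supplies the literals $x_i$ of each lemma. The program builds $C$, computes
$$E_r=D_r,\qquad E_i=(D_i\setminus\{x_i\})\cup(E_{i+1}\setminus\{\neg x_i\}),$$
and asserts $E_1\subseteq C$. Under (7), downward induction gives $E_i\subseteq C\cup\{\neg x_1,\dots,\neg x_{i-1}\}$, so the assertion holds. Conversely, for any supplied literals, the assertion makes $C$ a consequence of $D_1,\dots,D_r$. The argument ends as in (1). ∎

### 5.2 BCF-Style Certificates

**Normal forms.** For an associative operator $\circ$, the *leaves* of a term headed by $\circ$ are the concatenated leaves of its operands. Any other term is its own only leaf, except that a calculus may give the identity constant of $\circ$ no leaves. Write $\mathrm{set}_\circ(t)$ and $\mathrm{bag}_\circ(t)$ for the set and the multiset of leaves of $t$.

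For a term $t$ of width $w$, let $\mathrm{lin}(t)$ be its affine form over $\mathbb Z_{2^w}$. It is obtained by expanding constants, addition, subtraction, negation and multiplication by constants. All other subterms are treated as indeterminates.

**Definition 5.2 (BCF-style calculus).** A calculus with finitely many operators and rules is *BCF-style* if it meets the following conditions.

1. Arities and bit widths are bounded by a constant. Term depth is unrestricted.
2. Every pool term has $O(1)$ words of *attributes*, computed in constant time from its header, its operand indices and their attributes.
3. Checking a step takes time linear in the step's length, when each of these actions has unit cost:
   - reading the header, operand indices or attributes of a term;
   - building a term from existing operands, where equal terms receive the same index;
   - guessing a word;
   - *requiring* $\mathrm{set}_\circ(a)=\mathrm{set}_\circ(b)$, $\mathrm{bag}_\circ(a)=\mathrm{bag}_\circ(b)$ or $\mathrm{lin}(a)=\mathrm{lin}(b)$, where the check fails if the equality is false.

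A certificate for $\varphi$ is *valid* if it is well formed, assumes only $\varphi$, and, for some guesses, passes every check and ends in $\bot$.

**Relation to Keel.** We drew this definition from the description of the rules in [1], and have not compared it with the Lean sources. The format bounds arities and widths by 255. Structural rules, instances of a fixed rewrite table, and the circuit of one bit-blasted operator then involve boundedly many terms per premise or parameter. Types, values of ground terms, and the flag searched for by `absorb` are attributes. So is the leaf sequence of a concatenation, which has at most 255 entries.

The remaining normalizations are the three requirements. Guessing covers the case in which both sides of an `aci_norm` equation collapse to one operand: the check guesses that operand and compares each side with it.

**Theorem 5.3 (BCF-style certificates).** *In every BCF-style calculus, validity of certificates has a hinted checker. Given the guesses, the hint for a valid certificate of size $N$ can be produced in expected time $\tilde O(N^2)$. If the rules are sound, a satisfiable $\varphi$ is accepted with probability at most $2^{-\lambda}$.*

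*Proof.* The hint includes the guesses. The checker replays the steps, and records each requirement instead of testing it. It shares terms through a balanced search tree. This takes time $O(N\log N)$ and leaves $O(N)$ terms and $O(N)$ requirements, which it tests in three batches.

*Sets.* Take the pool indices as the universe. For each operator $\circ$, the recursive definition of $\mathrm{set}_\circ$ is a set program of size $O(N)$. Combine these programs, add two assertions per requirement, and apply Theorem 4.2. The volume is $O(N^2)$.

*Affine forms.* Following Freivalds [11], give every indeterminate a random value in $\{0,1\}$, and evaluate all the forms in one pass over the pool. Suppose that two forms differ in the coefficient of some indeterminate. Once the other values are fixed, at most one value of that indeterminate makes them agree. If they differ only in the constant, they never agree. Thus $\lambda$ passes miss a given false requirement with probability at most $2^{-\lambda}$.

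*Multisets.* Multiplicities are at most $2^{O(N)}$. If a leaf has different multiplicities in two multisets, the difference $\delta$ has $O(N)$ prime divisors. Draw $q$ uniformly from $\{1,\dots,B\}$, where $B=\Theta(N^2)$ is a sufficiently large power of two. By Chebyshev's bound there are $\Omega(B/\log B)$ primes in this range, so $q\nmid\delta$ with probability $\Omega(1/\log N)$. Regard the multisets as linear forms in their leaves, and apply the previous test modulo $q$. After $O(\lambda\log N)$ independent passes, a given false requirement is missed with probability at most $2^{-\lambda}$.

With the honest hint, true requirements always pass. If the certificate is invalid, then for each fixed hint either the replay fails or some recorded requirement is false. That requirement survives its batch with probability at most $2^{-\lambda}$. Finally, sound rules give no valid certificate for a satisfiable formula. ∎

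## 6 Dataflow Certificates for Arbitrary Control Flow

**Definition 6.1 (Gen/kill system).** A *gen/kill system* is a directed graph $G=(V,E)$ with explicit lists $\mathrm{gen}(v),\mathrm{kill}(v)\subseteq U$ at each vertex. Its *solution* is the least family of sets satisfying
$$X_v=\mathrm{gen}(v)\cup\Bigl(\bigcup_{(w,v)\in E}X_w\setminus\mathrm{kill}(v)\Bigr).\tag{8}$$
The system comes with a list of *forbidden pairs* $(v,x)$, and it is *safe* if $x\notin X_v$ for each of them. Its size $N$ is $|V|+|E|+|U|$ plus the total length of the lists.

For example, let the fact $x$ mean that variable $x$ may be uninitialized. The entry generates every fact, a write to $x$ kills it, and it is forbidden just before a read of $x$.

**Theorem 6.2 (Dataflow).** *Safety of gen/kill systems on arbitrary directed graphs has a hinted checker. For a safe system, a hint can be produced in expected polynomial time.*

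The proof rests on the following structural result.

**Theorem 6.3 (Loop removal).** *For every gen/kill system of size $N$, there is a set program with at most $3N(1+\log_2N)$ instructions that computes every $X_v$. It can be constructed in polynomial time.*

The construction starts from the solution, so it does not speed up the analysis itself. Its purpose is to give the checker a description without cycles.

### 6.1 Separators on Which the Facts Nearly Agree

For a fact $x$, put $R_x=\{v:x\in X_v\}$. A vertex lies in $R_x$ exactly when it ends a path whose first vertex generates $x$ and whose later vertices do not kill $x$.

Let $C\subseteq V$ induce a strongly connected subgraph. Partition $C$ into
$$K_x=\{v\in C:x\in\mathrm{kill}(v)\},\qquad A_x=(C\cap R_x)\setminus K_x,\qquad B_x=C\setminus(R_x\cup K_x).$$
By (8), no edge leads from $A_x$ to $B_x$. Define the *majority set* and the *kill count* of $C$ by
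$$H_C=\{x:|A_x|>|B_x|\},\qquad \kappa_C=\sum_{v\in C}|\mathrm{kill}(v)|=\sum_x|K_x|.$$
Call $T\subseteq C$ *balanced* if every strongly connected component of $G[C\setminus T]$ has at most $|C|/2$ vertices. The set $C$ is balanced, and the empty set is not.

**Lemma 6.4 (Separator).** *In polynomial time one can find a balanced $T\subseteq C$ with*
$$\sum_{v\in T}|X_v\mathbin\triangle H_C|\le2\kappa_C,$$
*where $\triangle$ denotes symmetric difference.*

*Proof.* Let $P_x=B_x$ if $x\in H_C$, and $P_x=A_x$ otherwise. Then $|P_x|\le|C|/2$. Start with $T=C$. While some fact $x$ has $|T\cap P_x|>|K_x|$, replace $T$ by
$$T'=(T\setminus P_x)\cup K_x.$$
Each replacement makes $T$ smaller, so there are at most $|C|$ of them.

We check that $T'$ is balanced. A strongly connected component of $G[C\setminus T']$ avoids $K_x$. Since no edge leads from $A_x$ to $B_x$, it lies inside one of these two sets. If it lies inside $P_x$, it has at most $|C|/2$ vertices. Otherwise it avoids both $P_x$ and $T'$, and hence avoids $T$. It is then contained in a component of $G[C\setminus T]$, and again has at most $|C|/2$ vertices.

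At the end, $|T\cap P_x|\le|K_x|$ for every $x$. If $X_v$ and $H_C$ disagree on $x$, then $v\in P_x\cup K_x$. Each fact thus contributes at most $2|K_x|$ to the sum. ∎

**Lemma 6.5 (Majority set).** *Let $I_C$ be the union of the sets $\mathrm{gen}(v)$ for $v\in C$ and of the sets $X_w$ for edges $(w,v)$ with $w\notin C$ and $v\in C$. Then $|I_C\mathbin\triangle H_C|\le\kappa_C$.*

*Proof.* It suffices to show that the two sets agree on every $x$ with $K_x=\emptyset$. If $x\in I_C$, then some vertex of $C$ lies in $R_x$. By strong connectivity they all do, so $x\in H_C$. If $x\in H_C$, take a path that carries $x$ to a vertex of $C$. It starts in $C$ or enters $C$ from a vertex of $R_x$. In both cases $x\in I_C$. ∎

### 6.2 The Loop-Free Program

*Proof of Theorem 6.3.* Compute the solution by one graph search per fact. We describe a procedure $\mathrm{emit}(C)$ for a strongly connected set $C$. It assumes that the program already computes $X_w$ for every edge $(w,v)$ entering $C$. It appends instructions that compute $X_v$ for all $v\in C$.

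> 1. Compute $I_C$ by unions and insertions.
> 2. Turn $I_C$ into $H_C$ by at most $\kappa_C$ insertions and deletions (Lemma 6.5).
> 3. Take $T$ from Lemma 6.4. Obtain $X_v$ from $H_C$ for each $v\in T$, with at most $2\kappa_C$ insertions and deletions in total.
> 4. Call $\mathrm{emit}$ on the strongly connected components of $G[C\setminus T]$, in topological order.

An edge entering a component in step 4 comes from outside $C$, from $T$, or from an earlier component. The assumption therefore holds for each recursive call. It also holds when we call $\mathrm{emit}$ on the components of $G$ in topological order, which produces the whole program.

Steps 1–3 use at most
$$\sum_{v\in C}\bigl(1+\mathrm{indeg}(v)+|\mathrm{gen}(v)|+3|\mathrm{kill}(v)|\bigr)$$
instructions. The sets $C$ at one level of the recursion are disjoint, so each level costs at most $3N$. Their sizes at least halve from one level to the next, so there are at most $1+\log_2N$ levels. ∎

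*Proof of Theorem 6.2.* The hint first gives a list of at most $3N(1+\log_2N)$ instructions and names one of its sets $X'_v$ for each vertex $v$. The checker trusts nothing about how the list was obtained. It appends $O(N)$ instructions that compute the right side of (8) from the sets $X'_w$, and asserts that each result is contained in $X'_v$. It also asserts $x\notin X'_v$ for every forbidden pair. It then runs the checker of Theorem 4.2 with the rest of the hint.

If the system is safe, the instructions from Theorem 6.3 make the extended program correct. Conversely, suppose that the extended program is correct. The right side of (8) is monotone, so every iterate of (8) from the empty sets stays inside the family $(X'_v)$. Hence $X_v\subseteq X'_v$, and the system is safe. The extended program has size $O(N\log N)$, and Theorem 4.2 gives the remaining bounds. ∎

## 7 The Role of Hints and Coins

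Ballast uses two resources that Keel does not. The next proposition shows what it would mean to give up either one. It adapts the standard split-and-list reduction from satisfiability.

**Proposition 7.1.** *Consider a sound BCF-style calculus containing `assume`, `and_intro`, `contra`, and `aci_norm` for disjunction. Let $0<\varepsilon<1$. Suppose that a checker with running time $O(N^{2-\varepsilon})$ accepts all valid certificates and rejects all certificates for satisfiable formulas.*

1. *If it uses no hints and has bounded error, then satisfiability of a CNF $F$ with $n$ variables and unrestricted clause width can be decided in randomized time $2^{(1-\varepsilon/2)n}|F|^{O(1)}$.*
2. *If it uses hints but no coins, then every unsatisfiable such $F$ has a refutation that can be checked deterministically within that time.*

*Proof.* Split the variables of $F$ into halves, and let $a$ and $b$ range over assignments to the two halves. Introduce a variable $y_b$ for each $b$, and one more variable $y_*$. For each clause $j$ of $F$ and each $a$, build the following shared terms with binary disjunctions:
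$$s_j=y_*\vee\bigvee_{b\text{ does not satisfy }j}y_b,\qquad t_a=y_*\vee\bigvee_{j\text{ not satisfied by }a}s_j,\qquad t=y_*\vee\bigvee_by_b.$$
Then $y_b$ is a leaf of $t_a$ exactly when $(a,b)$ falsifies $F$. Put $\varphi=\neg\bigwedge_a(t_a=t)$.

Consider the certificate that derives each $t_a=t$ by `aci_norm`, conjoins these equations, and contradicts $\varphi$. It can be written in time $2^{n/2}|F|^{O(1)}$. If $F$ is unsatisfiable, it is valid. If $(a,b)$ satisfies $F$, then setting only $y_b$ to true satisfies $\varphi$. Running the checker on this certificate proves both claims. ∎

We state this as a reduction and not as a lower bound. The Exponential Time Hypothesis was reported refuted in 2026. Kundu et al. [31] note that those results do not by themselves give a $(2-\varepsilon)^n$ algorithm for unrestricted clause width. None of our theorems depends on this question.

## 8 Related Work

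**Proof-carrying code.** Necula and Lee introduced proofs for kernel extensions [4], and BCF and Proof-Carrying BPF apply the idea to eBPF [2, 3]. Keel [1] is deterministic, needs no hints and is verified down to its C code, but its time bound is enforced by rejection. Lightweight bytecode verification ships abstract states with the program [5]. For gen/kill analyses, Theorem 6.2 replaces those states by an object of nearly linear size.

**Cheaper checking of refutations.** Luo et al. encode clauses as polynomials to check resolution in zero knowledge, with degrees that grow with clause width [27]. Recent cryptographic systems compress LRAT checking into very short certificates [28, 29]. Czerner et al. give an interactive protocol for the Davis–Putnam procedure [25] and a two-prover protocol for general resolution [26]. Goldwasser, Kalai and Rothblum give interactive proofs for uniform low-depth computations [23].

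Several of these verifiers are much faster than ours, but they need interaction or a computationally bounded adversary. Holographic proofs [24] need neither. They are, however, at least as long as the computation that they encode, and our bounds charge for the whole certificate.

**Merlin–Arthur proofs.** Interpolating a batch of instances and testing one univariate identity is Williams's method [7]. His protocol for orthogonal vectors already handles the two-layer instances in Section 7. Akmal et al. treat further algebraically structured problems [9]. Williams and Xi remove the degree restriction for small-space computations, also by certifying that a sum of nonnegative local errors vanishes [8]. For a computation of $t$ steps their bound is at least $t^{3/4}$, which is $N^{3/2}$ for a quadratic replay. The Ideal Proof System [30] is an earlier propositional proof system whose implicit lines are checked with coins.

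**Algebraic tools.** Reachability has been represented by path counts modulo a random prime [12], and random linear maps on the edges of a graph are the basis of random network coding [13]. Modulus amplification comes from [10]. Divisibility by a vanishing polynomial is the test used in quadratic arithmetic programs [14], including those over Galois rings [15]. Our contribution in Section 4 is to let the adversary fix the linear maps, and to certify within the same message that they cause no cancellation.

**Loop-free forms of dataflow systems.** Node listings [19] and path expressions [20] give nearly linear evaluation schemes for reducible flow graphs. Theorem 6.3 covers all graphs by allowing the program to depend on the solution. The exchange step in Lemma 6.4 is familiar from the theory of linked sets and tree-width [21] and from expander hierarchies [22]. We apply it only to the cuts defined by the facts of the analysis.

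## 9 Conclusion

With a static hint and a small probability of error, the omitted clauses of a resolution proof, the normal forms of a BCF-style certificate, and the tables of a gen/kill analysis need never be built by the checker. In each case a complete checker runs in time nearly linear in the compact description.

Our method does not cover arbitrarily nested intersections. It also charges for each deleted element, so it does not give nearly linear certificates for general interval analyses. These extensions remain open, as does a verified implementation.

## 10 AI Use

This paper, including its proofs, was written by Claude, an AI model. The proofs have not been machine-checked.

## References

[1] Y. Cai, T.-C. Chang, S. Nagarakatte. Keel: A verified in-kernel proof checker for proof-carrying BPF. arXiv:2611.11117, 2026.

[2] H. Sun, Z. Su. Prove it to the kernel: Precise extension analysis via proof-guided abstraction refinement. SOSP 2025.

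[3] Y. Cai, S. Nagarakatte. Proof-Carrying-BPF programs for the eBPF verifier. Workshop on eBPF and Kernel Extensions, 2026.

[4] G. Necula, P. Lee. Safe kernel extensions without run-time checking. OSDI 1996.

[5] E. Rose. Lightweight bytecode verification. *J. Automated Reasoning* 31, 2003.

[6] L. Cruz-Filipe, M. Heule, W. Hunt, M. Kaufmann, P. Schneider-Kamp. Efficient certified RAT verification. CADE 2017.

[7] R. Williams. Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. CCC 2016. arXiv:1601.04743.

[8] R. Williams, Z. Xi. Short non-interactive proofs for time-space computations. arXiv:2612.30022, 2026.

[9] S. Akmal, L. Chen, C. Jin, M. Raj, R. Williams. Improved Merlin–Arthur protocols for central problems in fine-grained complexity. *Algorithmica* 85, 2023.

[10] R. Beigel, J. Tarui. On ACC. *Computational Complexity* 4, 1994. See also S. Toda, PP is as hard as the polynomial-time hierarchy, *SIAM J. Computing* 20, 1991.

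[11] R. Freivalds. Probabilistic machines can use less running time. IFIP Congress 1977.

[12] V. King, G. Sagert. A fully dynamic algorithm for maintaining the transitive closure. *J. Computer and System Sciences* 65, 2002.

[13] T. Ho et al. A random linear network coding approach to multicast. *IEEE Trans. Information Theory* 52, 2006.

[14] R. Gennaro, C. Gentry, B. Parno, M. Raykova. Quadratic span programs and succinct NIZKs without PCPs. EUROCRYPT 2013.

[15] C. Ganesh, A. Nitulescu, E. Soria-Vazquez. Rinocchio: SNARKs for ring arithmetic. *J. Cryptology* 36, 2023.

[16] J. H. van Lint. *Introduction to Coding Theory*, 3rd edition. Springer, 1999.

[17] D. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica* 28, 1991.

[18] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.

[19] A. Aho, J. Ullman. Node listings for reducible flow graphs. *J. Computer and System Sciences* 13, 1976.

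[20] R. Tarjan. Fast algorithms for solving path problems. *J. ACM* 28, 1981.

[21] B. Reed. Introducing directed tree width. *Electronic Notes in Discrete Mathematics* 3, 1999.

[22] Y. Long, S. Pettie, T. Saranurak. Connectivity labeling schemes for edge and vertex faults via expander hierarchies. SODA 2025.

[23] S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: Interactive proofs for muggles. *J. ACM* 62, 2015.

[24] L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. STOC 1991.

[25] P. Czerner, J. Esparza, V. Krasotin, A. Krauss. A resolution-based interactive proof system for UNSAT. *Logical Methods in Computer Science* 22(2), 2026.

[26] P. Czerner, A. Krauss, J. Pietsch, J. Esparza. A multi-prover interactive protocol for certification of resolution refutations. arXiv:2611.14783, 2026.

[27] N. Luo, T. Antonopoulos, W. Harris, R. Piskac, E. Tromer, X. Wang. Proving UNSAT in zero knowledge. CCS 2022.

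[28] Succinct certificates for Boolean unsatisfiability: Tiny LRAT proofs using STARKs. arXiv:2612.12743, 2026.

[29] SNARKUNSAT: Verifiable UNSAT at scale. arXiv:2612.29563, 2026.

[30] J. Grochow, T. Pitassi. Circuit complexity, proof complexity, and polynomial identity testing: The ideal proof system. *J. ACM* 65, 2018.

[31] M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.
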